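# TIME TO UNAMBIGUITY IN RELAXATION LABELING WITH LEARNING AUTOMATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A team of linear reward-inaction automata with step $a$ assigns one of $m$ labels to each of $n$ objects. If the compatibilities are not symmetric, or are of higher order, the associated differential equation may cycle for ever. We ask how long the team itself can keep changing its labeling.

Suppose that the law of the responses depends only on the current labeling, that every mean response is at least $c$, and that $a\le c/2$. We prove that the expected time of the last change is $O\big((ac)^{-2}\log(nm)\log(nm/a)\big)$, whatever the compatibilities are. For conditionally independent all-or-none responses the bound improves by a factor $c$. Both bounds are sharp up to logarithmic factors, and for fixed $n,m,c$ the worst case is exactly of order $a^{-2}$. When responses may vanish the team need not stop, but its expected total squared movement grows at most logarithmically with time. The proofs rest on a volume inequality which the algorithm satisfies exactly, at finite step.

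## 1. Introduction

Relaxation labeling starts from an ambiguous assignment of labels to objects and uses compatibilities to remove the ambiguity [1, 2]. Thathachar and Sastry [3] carried this out with one learning automaton per object. Fernández [4] added a *null* label for occluded points in stereo matching. There the compatibilities need not be symmetric, the null label is supported by tertiary relations, and each response is divided by a count that depends on how many objects chose the null label. A response may therefore depend on all the labels at once, and in general the team has no objective function.

The analysis in [3, 4] is local and concerns the ordinary differential equation (ODE) obtained as $a\to0$. It does not bound the running time. Yet the conclusions of [4] report that all-or-none responses were preferred to graded ones in order to shorten the runs. This suggests two questions.

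1) How long can an environment keep the team ambiguous?
2) How much can all-or-none responses save?

It is known that the team eventually repeats a single labeling when responses are positive [5, 6], [7, Proposition 4.1]. The usual argument waits for an unbroken run of one labeling. From the uniform state such a run has probability exponentially small in $n/a$, so the resulting time bound is exponential. Exponential trapping times really occur in other reinforcement models with discounting [8]. Logarithmic, linear and exponential escape times were found for particular games and learning rules in [9]. For a related diffusion model, Cauvin, Legacci and Mertikopoulos [10, Theorem 1] bound, in every game, the time one player needs to approach a pure strategy. Their bound is exponential in the inverse noise variance. We know of no earlier polynomial bound for the automata team in a general environment.

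Here, both questions are answered in the worst case, up to logarithmic factors, for memoryless environments with mean responses at least $c$ and for $a\le c/2$. The time is $(ac)^{-2}$ for general responses and $(a^2c)^{-1}$ for conditionally independent all-or-none responses. The numbers of objects and labels enter only through logarithms, and the order of the compatibilities does not enter at all.

The starting point is the observation in [4, Appendix B] that the linearized ODE has zero diagonal at an interior zero. Its global form is the classical fact that multipopulation replicator equations preserve a volume [11, 12]. We show that the random algorithm satisfies a corresponding inequality with no error term.

Several borrowed ideas are then used. Lemma 3 is in the spirit of the entropy production method [13]. Theorem 2 is modeled on the bounds for diffusions that are uniform over incompressible drifts [14]. Its proof uses the averaging argument of Coulhon and Saloff-Coste [15] and De Giorgi's iteration [16].

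## 2. Labelings and Environments

Let $n\ge1$, $m\ge2$ and $M=nm$. A labeling is a vector $\alpha=(\alpha_1,\dots,\alpha_n)$ of labels. The space $K$ of weighted labelings consists of all $p=(p_1,\dots,p_n)$, where $p_i=(p_{i\gamma})$ is a probability vector on the labels. Its *corners* are the unambiguous labelings. Distances $\|\cdot\|$ in $K$ are taken in the $\ell^1$ norm, and $e_\gamma$ is the unit vector of label $\gamma$.

**Definition 1)** An *environment* assigns to each labeling $\alpha$ a probability law $\nu_\alpha$ for the response vector $\beta\in[0,1]^n$. It has *floor* $c$ if $E[\beta_i\mid\alpha]\ge c$ for all $i$ and $\alpha$. It is *independent all-or-none* if, given $\alpha$, the $\beta_i$ are independent and take values in $\{0,1\}$.

The environments of [3, 4] are covered, with any convention for an empty average. So is every finite game with random payoffs in $[0,1]$.

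Any environment can be given the floor $1/2$ by replacing $\beta_i$ with $(1+\beta_i)/2$. In the all-or-none case one takes instead the maximum of $\beta_i$ and an independent fair coin. Either change halves the vector field of the ODE and leaves its orbits unchanged.

A *face* $F$ of $K$ is specified by nonempty sets $S_i$ of permitted labels. Put $S=\prod_iS_i$. The dimension of $F$ is $d=\sum_i(|S_i|-1)$, and $F^\circ$ denotes its relative interior. Omitting one label from each $S_i$ gives coordinates on $F$, whose Lebesgue measure $dp$ does not depend on the labels omitted. On $F^\circ$ define

$$\rho(dp)=\frac{dp}{\prod_i\prod_{\gamma\in S_i}p_{i\gamma}}. \tag{1}$$

This is Lebesgue measure in the log-ratio coordinates $\log(p_{i\gamma}/p_{i\gamma_i})$, where $\gamma_i$ is the omitted label. It is the volume preserved by the ODE.

## 3. The Team and Its Freezing Time

Fix $0<a\le1/2$. At stage $k$ the automata independently draw labels $\alpha_i(k)$ from their vectors $P_i(k)$. The environment draws $\beta(k)$ afresh from $\nu_{\alpha(k)}$. The linear reward-inaction scheme then sets

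$$P(k+1)=T_{\alpha(k),\beta(k)}P(k),\qquad (T_{\alpha,\beta}\,p)_i=p_i+a\beta_i(e_{\alpha_i}-p_i). \tag{2}$$

Every face and its interior are invariant. We write $E_p$ for expectation from the state $p$, and $p_\alpha=\prod_ip_{i\alpha_i}$ for the probability of drawing $\alpha$.

**Definition 2)** The *freezing time* $\tau$ is the least $k$ such that $\alpha(l)=\alpha(k)$ for all $l\ge k$. It is infinite if there is no such $k$.

Thus no automaton ever changes its choice after stage $\tau$. With a positive floor, $P(k)$ then converges to the corresponding corner.

## 4. Analysis of the Relaxation Process

Three lemmas are needed (their proofs appear in Appendix A). The first is the volume inequality.

**Lemma 1**

*For every face $F$, every $\alpha\in S$, every $\beta\in[0,1]^n$ and every measurable $\varphi\ge0$,*

$$\int\varphi(T_{\alpha,\beta}\,p)\,p_\alpha\,\rho(dp)\le\int\varphi(p)\,p_\alpha\,\rho(dp). \tag{3}$$

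The second says that the team forgets small changes of its state.

**Lemma 2**

*Let the environment have floor $c\ge0$. Teams $P,P'$ started at $p,p'$ can be coupled so that their labels and responses agree before a stage $R\le\infty$, with*

$$\operatorname{Prob}[R=k]\le\|p-p'\|(1-ac)^k, \tag{4}$$

*and with $\|P(k)-P'(k)\|\le\|p-p'\|$ for $k\le R$.*

For the third, let $\omega=(\alpha,\beta,w)$ be the outcome of a stage. Here $w$ is an optional auxiliary variable whose conditional law depends only on $(\alpha,\beta)$. Given $0<\eta\le1/m$ and $p\in K$, let $F(p)$ be the face with $S_i=\{\gamma:p_{i\gamma}\ge\eta\}$, and let $D(p)$ be its dimension.

**Lemma 3**

*There is a random point $p'\in F(p)^\circ$ with $\|p-p'\|\le3M\eta$ and the following property. Let $G(q,\omega)\in[0,g]$ be measurable, for $q\in F(p)^\circ$ and $\alpha\in S$, and put*

$$\Gamma(q)=\log E_q\,e^{-G(q,\omega)}+E_q\,G(q,\omega).$$

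*Then the team $P'$ started at $p'$, with outcomes $\omega_k$, satisfies for every $N\ge2$*

$$\sum_{k<N}E\big[G(P'(k),\omega_k)-G(P'(k+1),\omega_k)-\Gamma(P'(k))\big]\le D(p)\log\frac{2N}{\eta^2}+g. \tag{5}$$

We shall choose $G$ so that the left side of Eq. 5 measures the ambiguity accumulated in $N$ stages. The right side grows only like $\log N$, and is proportional to the number of surplus labels still in play. That number is therefore halved in a time depending only logarithmically on the size of the problem. This gives the main result (its proof appears in Appendix B).

**Theorem 1**

*There is an absolute constant $C$ with the following property. If the environment has floor $c>0$ and $a\le c/2$, then from every initial state*

$$E\tau\le C\,\frac{\log(nm)\,\log(nm/a)}{a^2c^2}. \tag{6}$$

*If the environment is also independent all-or-none, $c^2$ may be replaced by $c$.*

For a problem of fixed size the logarithm can be removed (the proof appears in Appendix C).

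**Theorem 2**

*For each $n$, $m$ and $c>0$ there is a constant $C(n,m,c)$ such that $E\tau\le C(n,m,c)\,a^{-2}$ for every environment with floor $c$, every $a\le c/2$ and every initial state.*

The last theorem needs no floor. It applies to compatibilities that take the value zero, as those in the experiments of [4] do (its proof appears in Appendix B).

**Theorem 3**

*There is an absolute constant $C$ such that, for every environment, every $a\le1/2$, every initial state and every $N\ge2$,*

$$E\sum_{k<N}\sum_i\beta_i(k)^2\big(1-P_{i\alpha_i(k)}(k)\big)\le C\,\frac{n^2m\log(nmN)}{a^2}. \tag{7}$$

The squared Euclidean length of a step of automaton $i$ is at most $2a^2\beta_i^2(1-P_{i\alpha_i})$. So the expected sum of the squared step lengths in $N$ stages is $O(n^2m\log(nmN))$.

## 5. Examples

The following elementary examples show how far the theorems can be improved.

**Example 1) Uninformative responses.** Let the $\beta_i$ be independent of $\alpha$ and of each other. Let them either all equal $c$, or all be Bernoulli with mean $c$. Put $\lambda=a^2E\beta_i^2$, which is $a^2c^2$ or $a^2c$ respectively. Start from uniform vectors, and let $V_i=1-\sum_\gamma P_{i\gamma}^2$.

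Eq. 2 gives $EV_i(k)=(1-\lambda)^kV_i(0)$ and

$$\operatorname{Prob}[\alpha_i(k+1)\ne\alpha_i(k)]=(1-ac)\,EV_i(k)\ge\tfrac14e^{-2\lambda k}.$$

The automata are independent. Hence $\operatorname{Prob}[\tau>k]\ge1-e^{-1/8}>1/9$ whenever $k\le\log(2n)/(2\lambda)$, and

$$E\tau\ge\frac{\log(2n)}{18\lambda}. \tag{8}$$

So Theorem 2 has the right order, and both parts of Theorem 1 are sharp up to logarithmic factors.

**Example 2) Cycling.** The order $a^{-2}$ does not require ties. Take $n=m=2$. Whichever label the other object has, let object 1 have a strictly greater mean response when it agrees, and object 2 when it disagrees. This is an open condition on the binary compatibilities.

With $x=P_{11}$ and $y=P_{21}$, the mean increments are $ab_1x(1-x)(y-y^*)$ and $-ab_2y(1-y)(x-x^*)$, where $b_1,b_2>0$ and $0<x^*,y^*<1$. The nonnegative function

$$Q=-b_2[x^*\log x+(1-x^*)\log(1-x)]-b_1[y^*\log y+(1-y^*)\log(1-y)]$$

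has zero derivative along this field. Fix an interior starting point, with value $Q_0$. On the compact set $\{Q\le Q_0+1\}$ the mean increment of $Q$ is at most $Ca^2$ when $a$ is small.

By optional stopping, the team has left this set by stage $k\le1/(2Ca^2)$ with probability at most $(Q_0+\frac12)/(Q_0+1)$. Inside the set, two successive labelings differ with probability bounded below. Thus $E\tau$ is at least a constant times $a^{-2}$.

**Remark 1):** In Example 2 the interior zero is surrounded by closed orbits. The zero diagonal noted in [4] therefore does not by itself make that zero unstable. Moreover no corner is consistent. With a positive floor the team freezes all the same, through the accumulation of noise.

**Example 3) No floor.** In Example 2 let $\beta_1=1$ exactly when the labels agree and $\beta_2=1$ exactly when they disagree, the responses being zero otherwise. Start in the interior. While a labeling is being repeated, one automaton receives nothing and keeps a fixed interior vector, so it almost surely changes its choice. Hence $\tau=\infty$ almost surely, and the floor cannot be dropped from Theorems 1 and 2.

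## 6. Conclusions

In a memoryless environment with floor $c$ and with $a\le c/2$, no choice of compatibilities keeps a reward-inaction team ambiguous for much longer than uninformative responses do. The worst cases for general responses and for independent all-or-none responses differ by the factor $1/c$, up to logarithms. This supports the choice made in [4] when the floor is low, and shows that the choice does not change the worst-case exponent of $a$.

The results concern unambiguity and make no claim that the final labeling is consistent. We have not determined how the best constant in Theorem 2 grows with $n$ and $m$, nor whether both logarithms in Eq. 6 are needed.

## Appendix A

**Proof of Lemma 1.** Use the coordinates $p_{i\gamma}$ with $\gamma\in S_i\setminus\{\alpha_i\}$. In them, $p_\alpha\,\rho(dp)$ is the restriction to $F^\circ$ of the measure

$$\rho_\alpha=\prod_i\prod_{\gamma\in S_i\setminus\{\alpha_i\}}\frac{dp_{i\gamma}}{p_{i\gamma}}\quad\text{on }(0,\infty)^d. \tag{9}$$

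The map $T_{\alpha,\beta}$ multiplies the coordinate $p_{i\gamma}$ by $1-a\beta_i$. It is therefore a bijection of $(0,\infty)^d$ that preserves $\rho_\alpha$. It also maps $F^\circ$ into itself, and Eq. 3 follows. ∎

**Proof of Lemma 2.** Couple the two choices of each automaton maximally, independently over $i$. Use the same response as long as the labelings agree. Let $R$ be the first stage at which they differ, and run the teams independently afterwards. For $k\le R$,

$$P_i(k)-P_i'(k)=(p_i-p_i')\,\pi_i(k),\qquad \pi_i(k)=\prod_{l<k}(1-a\beta_i(l)).$$

Successive conditioning gives

$$E\pi_i(k)\le(1-ac)^k. \tag{10}$$

Given the past and $R\ge k$, the labelings differ at stage $k$ with probability at most $\sum_i\|p_i-p'_i\|\pi_i(k)$. Taking expectations gives Eq. 4. ∎

**Proof of Lemma 3.** Write $F=F(p)$ and $d=D(p)$. Delete the coordinates of $p$ that are smaller than $\eta$, and normalize. Then add independent uniform variables on $[0,\eta]$ to the $d$ log-ratio coordinates. Call the result $p'$. The two operations move each $p_i$ by at most $2m\eta$ and $e^\eta-1\le m\eta$ respectively, so $\|p-p'\|\le3M\eta$.

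The law of $p'$ has density at most $\eta^{-d}$ with respect to $\rho$. Its permitted coordinates are at least $\eta/2$, so those of $P'(N)$ are at least $\eta2^{-N-1}$. Consequently $P'(N)$ lies in a cube $B$, in log-ratio coordinates, with

$$\rho(B)\le\big(2(N+1+\log(1/\eta))\big)^d\le(2N/\eta)^d.$$

Put $Z(q)=E_qe^{-G(q,\omega)}$ and $z(q,\omega)=e^{-G(q,\omega)}/Z(q)$. The law of $(\beta,w)$ given $\alpha$ does not depend on $q$. We may therefore apply Lemma 1 to each outcome and average. For $\varphi\ge0$ this gives

$$\int E_q\big[z(T_{\alpha,\beta}q,\omega)\,\varphi(T_{\alpha,\beta}q)\big]\rho(dq)\le\int E_q[z(q,\omega)]\,\varphi(q)\,\rho(dq)=\int\varphi\,d\rho.$$

Applying this $N$ times, beginning with the indicator of $B$, we get

$$E\prod_{k<N}z(P'(k+1),\omega_k)\le\eta^{-d}\rho(B)\le(2N/\eta^2)^d.$$

By Jensen's inequality,

$$\sum_{k<N}E\big[-G(P'(k+1),\omega_k)-\log Z(P'(k+1))\big]\le d\log(2N/\eta^2).$$

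Since $-g\le\log Z\le0$, replacing $Z(P'(k+1))$ by $Z(P'(k))$ throughout changes the sum by at most $g$. Finally, $E\log Z(P'(k))=E[\Gamma(P'(k))-G(P'(k),\omega_k)]$. This proves Eq. 5. ∎

## Appendix B

For a bounded random variable $X\ge0$, the inequalities $e^{-x}\le1-x+x^2/2$ and $\log y\le y-1$ give

$$\log Ee^{-X}+EX\le\tfrac12EX^2. \tag{11}$$

**Proof of Theorem 1.** In the general case put $\kappa=1$ and $w_i=1$. In the independent all-or-none case put $\kappa=c$, and let $w_i$ be $\beta_i$ times an independent Bernoulli variable of mean $c/E[\beta_i\mid\alpha]$. In both cases the $w_i$ are independent Bernoulli variables of mean $\kappa$, the vector $w$ is independent of $\alpha$, and $E[w_i\beta_i\mid\alpha]\ge c$. Set

$$\lambda=\frac{a^2c^2}{\kappa},\qquad\theta=\frac{ac}{2\kappa},\qquad\eta=\frac{a^3}{144M^2},\qquad H(p)=\sum_{i,\gamma}\frac{p_{i\gamma}(1-p_{i\gamma})}{(p_{i\gamma}+a)^2}.$$

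Then $4a^4\le\lambda\le ac$ and $\theta\le a/2$. We must prove that $E\tau\le C\lambda^{-1}\log M\log(M/a)$.

**1) The time average of $H$ is small.** Let $h(x)=(1-x)/(x+a)$, and apply Lemma 3 with

$$G(q,\omega)=\theta\sum_iw_i\,h(q_{i\alpha_i}).$$

Objects with $|S_i|=1$ contribute zero, so we may take $g=D(p)/2$. For $0\le s\le a$,

$$h(x)-h(x+s(1-x))=\frac{(1+a)s(1-x)}{(x+a)(x+a+s(1-x))}\ge\frac{s(1-x)}{2(x+a)^2}.$$

Hence $E_q[G(q,\omega)-G(T_{\alpha,\beta}q,\omega)]\ge\theta acH(q)/2$.

The terms of $G(q,\omega)$ are independent. Applying Eq. 11 to each of them gives $\Gamma(q)\le\theta^2\kappa H(q)/2$. Since $\theta ac/2-\theta^2\kappa/2=\lambda/8$, Eq. 5 yields

$$\frac1N\sum_{k<N}EH(P'(k))\le\frac{8D(p)}{\lambda N}\Big(\log\frac{2N}{\eta^2}+\frac12\Big).$$

Choose $N=\lceil C_1\lambda^{-1}\log(M/a)\rceil$. For a large enough absolute constant $C_1$, the right side is at most $D(p)/12$.

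The function $H$ lies in $[0,M/(4a)]$ and has Lipschitz constant at most $3/a^2$. By Lemma 2 and $ac\ge2a^2$, the team $P$ started at $p$ satisfies

$$|EH(P(k))-EH(P'(k))|\le3M\eta\Big(\frac3{a^2}+\frac M{8a^3}\Big)\le\frac{3M^2\eta}{a^3}=\frac1{48}.$$

Thus, if $\sigma$ is independent of the team and uniform on $\{0,\dots,N-1\}$,

$$E_pH(P(\sigma))\le D(p)/12+1/48. \tag{12}$$

**2) $H$ controls the number of surviving labels.** Let $t=\lceil\log(1/\eta)/(ac)\rceil$. Consider a label $\gamma$ of object $i$ with initial probability $x$. Until it is first chosen, its probability is $x\pi_i(k)$. By Eq. 10 it is ever chosen with probability at most $x/(ac)$. Markov's inequality then gives

$$\operatorname{Prob}[P_{i\gamma}(t)\ge\eta]\le\frac x{ac}+\frac{x(1-ac)^t}\eta\le\frac x{a^2}.$$

For $x\le1/2$ we have $(x+a)^2\le3\max(x,a^2)$, so that

$$\min(1,x/a^2)\le\frac{6x(1-x)}{(x+a)^2}.$$

Sum over all labels except one initially most probable label of each object. This gives

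$$E_pD(P(t))\le6H(p). \tag{13}$$

**3) Halving.** By Eqs. 12 and 13 and the Markov property,

$$E_pD(P(\sigma+t))\le D(p)/2+1/8.$$

Repeat this $J=\lceil\log_2(4M)\rceil$ times, with independent copies of $\sigma$. The expected value of $D$ is then at most $1/2$. As $D$ is a nonnegative integer, from any state the team visits $\{D=0\}$ within $J(N+t)$ stages with probability at least $1/2$. The expected time to reach that set is therefore at most $2J(N+t)$.

**4) Freezing.** A state with $D=0$ is within $2M\eta$ of a corner. Couple the team with one started at that corner, which repeats its labeling for ever. Eq. 4 gives

$$\operatorname{Prob}[R<\infty]\le\frac{2M\eta}{ac}\le\frac12,\qquad E[R+1;\,R<\infty]\le\frac{2M\eta}{(ac)^2}\le\frac1{ac}.$$

If $R=\infty$, the team was already frozen at the visit. Otherwise restart at stage $R+1$ and wait for the next visit to $\{D=0\}$. The expected number of attempts is at most two. Hence $E\tau\le4J(N+t)+2/(ac)$, which is the required bound because $\lambda\le ac$. ∎

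**Proof of Theorem 3.** Take $\eta=(MN)^{-2}$ and

$$G(q,\omega)=\frac an\sum_i\beta_i(1-q_{i\alpha_i}),\qquad V(q,\omega)=\sum_i\beta_i^2(1-q_{i\alpha_i}).$$

Then $0\le G\le a$ and $G(q,\omega)-G(T_{\alpha,\beta}q,\omega)=a^2V/n$. Eq. 11 and the Cauchy–Schwarz inequality give $\Gamma(q)\le a^2E_qV/(2n)$. By Lemma 3,

$$\sum_{k<N}EV(P'(k),\omega_k)\le\frac{2n}{a^2}\Big(M\log\frac{2N}{\eta^2}+a\Big).$$

Now use Lemma 2 with $c=0$. The two teams separate before stage $N$ with probability at most $3M\eta N$. Until they do, their values of $V$ differ by at most $3M\eta$. Since $0\le V\le n$, the two expected sums differ by at most $3M\eta N(nN+1)\le6$. ∎

## Appendix C

**Proof of Theorem 2.** In this appendix the constants $C$ depend only on $n,m,c$. By Theorem 1, the function $u(p)=E_p\tau$ is bounded and we may assume that $a$ is small.

Let $U_d$ be the supremum of $u$ over the closed faces of dimension at most $d$, so that $U_0=0$. Fix a face $F$ of dimension $d\ge1$, and put $U=\sup_Fu$ and $L=a^2U$. By induction on $d$, it suffices to show that $L\le C$ under the assumptions $U>4U_{d-1}$ and $L\ge1$.

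**1) Regularity and energy.** In the coupling of Lemma 2, the freezing times agree if $R=\infty$. Given $R=k$, each has expectation at most $k+1+U$. Since $U\ge1/(ac)$, the function $v=u/U$ satisfies on $F$

$$|v(p)-v(p')|\le\frac{\|p-p'\|}{U}\sum_k(1-ac)^k(k+1+U)\le\frac{2\|p-p'\|}{ac}. \tag{14}$$

Call object $i$ *active* if $|S_i|\ge2$. Let $\mu(p)\le1/2$ be the smallest permitted coordinate of an active object. The point $p$ is within $2\mu(p)$ of a face of lower dimension, so $v\le1/4+4\mu/(ac)$. For small $a$ it follows that

$$\{v>1/2\}\subset\Omega=\{\mu>a^{3/2}\}.$$

Let $f=(v-z)_+$ with $z\ge1/2$, extended by zero outside $F$. Define

$$\mathcal E(f)=a^{-2}\sum_{\alpha\in S}\int\nu_\alpha(d\beta)\int(f\circ T_{\alpha,\beta}-f)^2\,d\rho_\alpha,$$

where the inner integral is over the whole orthant of Eq. 9. Expand the square, and use the invariance of $\rho_\alpha$ and $\sum_\alpha p_\alpha=1$. The result is

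$$\mathcal E(f)=2a^{-2}\int f(p)\,[f(p)-E_pf(P(1))]\,\rho(dp).$$

Since $u(p)\le1+E_pu(P(1))$, the bracket is at most $1/U$ wherever $f>0$. Therefore

$$\mathcal E(f)\le\frac2L\int f\,d\rho. \tag{15}$$

**2) An inequality near the boundary.** We claim that

$$\int\frac{f^2}{\mu+\sqrt a}\,d\rho\le C\,\mathcal E(f). \tag{16}$$

Fix $T=T_{\alpha,\beta}$ and an active $i$ with $s=a\beta_i>0$. On the orthant put $x=1-\sum_{\gamma\ne\alpha_i}p_{i\gamma}$, which equals $p_{i\alpha_i}$ on $F$. The map $T$ multiplies $1-x$ by $1-s$. So the images of $W=\{0<x\le s\}$ under the integer powers of $T$ partition the orthant, and $f$ vanishes on $T^{-1}W$.

For $p\in W$ put $f_k=f(T^kp)$. Hardy's inequality [17, Theorem 326] states that, when $f_{-1}=0$,

$$\sum_{k\ge0}\frac{f_k^2}{(k+1)^2}\le4\sum_{k\ge0}(f_k-f_{k-1})^2.$$

If $x\le1/2$ at $T^kp$, each earlier step increased $x$ by at least $s/2$, and so $(k+1)s\le2(x+a)$. Integration over $W$ gives

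$$\int_{x\le1/2}\frac{s^2f^2}{(x+a)^2}\,d\rho_\alpha\le16\int(f\circ T-f)^2d\rho_\alpha.$$

This is trivially true also for $s=0$. Average over $\beta$, using $Es^2\ge a^2c^2$, and sum over $\alpha$ and the active $i$. Keeping only the term of the smallest coordinate, we obtain

$$\int\frac{\mu f^2}{(\mu+a)^2}\,d\rho\le C\,\mathcal E(f).$$

On $\Omega$ we have $(\mu+a)^2/\mu\le2(\mu+\sqrt a)$, which proves Eq. 16.

In log-ratio coordinates one sees that $\rho\{\mu\ge e^{-t}\}\le(2t)^d$. Hence $\int_\Omega(\mu+\sqrt a)\,d\rho\le C$. The Cauchy–Schwarz inequality and Eqs. 15 and 16 give $(\int f\,d\rho)^2\le CL^{-1}\int f\,d\rho$, that is,

$$\int f\,d\rho\le C/L. \tag{17}$$

**3) An inequality for small sets.** Suppose that $A=\{f>0\}$ is nonempty. Let $0<\delta\le1$, and let $A^+\subset F$ be a measurable set containing every point of $F$ within $\delta a$ of $A$. Write $|A^+|$ for its Lebesgue measure. We claim that

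$$\int_Ff^2\,dp\le C\delta^{-2}|A^+|^{2/d}\,\mathcal E(f). \tag{18}$$

We shall use that, by convexity, a ball in $F$ of radius $r\le1$ has measure at least $r^d/C$. Below, $\|\cdot\|_2$ is the norm of $L^2(F,dp)$.

For each $\alpha\in S$ and each active $i$, the event $\beta_i\ge c/2$ has $\nu_\alpha$-probability at least $c/2$. Also $\rho_\alpha\ge dp$ on $F$. We can thus select $\beta$ in this event with

$$\|f\circ T_{\alpha,\beta}-f\|_2^2\le(2/c)\,a^2\mathcal E(f). \tag{19}$$

List the selected maps as $T_1,\dots,T_J$, where $J\le nm^n$. Each $T_j$ is the time-$a$ map of the flow $\Phi_j$ of a vector field

$$X_j(p)=\big(b_l(e_{\alpha_l}-p_l)\big)_{l\le n},\qquad b_l=-a^{-1}\log(1-a\beta_l)\in[\beta_l,2\beta_l].$$

These fields span the tangent space of $F$ uniformly. To see this, let $\xi=(\xi_l)$ be a linear form of norm one on that space. For some active $i$, the entries of $\xi_i$ on $S_i$ have range at least $1/C$. So $\xi_i\cdot p_i$ is at least $1/(2C)$ away from their maximum or from their minimum. Accordingly, let every $\alpha_l$ maximize $\xi_l$ on $S_l$, or let every $\alpha_l$ minimize it. For the map selected for $(\alpha,i)$, all the terms of $\xi(X_j(p))$ have the same sign, and the $i$th has modulus at least $c/(4C)$. By the Cauchy–Binet formula, at each $p\in F$ some $d$ of the vectors $X_j(p)$ have determinant at least $1/C$ in modulus.

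For $t\in[0,1]^J$ put $\Psi_t=\Phi_1(t_1)\circ\dots\circ\Phi_J(t_J)$. The derivatives of $\Psi_tp$ at $t=0$ are the $X_j(p)$, and its second derivatives in $t$ are bounded by $C$. Hence there is $r_0=r_0(n,m,c)\in(0,1]$ such that

$$\|\Psi_tp-\Psi_{t'}p\|\ge\|t-t'\|/C$$

whenever $t,t'\in[0,r_0]^J$ differ only in the $d$ coordinates chosen for $p$.

Let $\ell\ge1$ be an integer with $\ell a\le r_0$, and let $t$ be uniform on $\{0,a,\dots,(\ell-1)a\}^J$. Given the other $J-d$ coordinates, the $\ell^d$ possible points $\Psi_tp$ are $a/C$ apart. Around those that lie in $A$, the balls of radius $\delta a/(3C)$ are disjoint and contained in $A^+$. Therefore

$$\operatorname{Prob}[\Psi_tp\in A]\le C|A^+|/(\delta a\ell)^d\qquad\text{for all }p\in F.$$

Put $\bar f(p)=E f(\Psi_tp)$. Each $\Psi_t$ is a product of at most $J\ell$ of the maps $T_j$. Every partial product maps $F$ injectively into itself, with Jacobian at least $e^{-2dJ}$. The Cauchy–Schwarz inequality, and telescoping with Eq. 19, give respectively

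$$\|\bar f\|_2^2\le\frac{C|A^+|}{(\delta a\ell)^d}\|f\|_2^2,\qquad\|f-\bar f\|_2\le C\ell a\,\mathcal E(f)^{1/2}.$$

Choose $\ell=\lceil C_2|A^+|^{1/d}/(\delta a)\rceil$, with $C_2$ large enough that the first coefficient is at most $1/4$. Since $|A^+|\ge(\delta a)^d/C$, we have $\ell a\le C|A^+|^{1/d}/\delta$.

If $\ell a\le r_0$, then $\|f\|_2\le2\|f-\bar f\|_2$, and Eq. 18 follows. Otherwise $\delta^{-2}|A^+|^{2/d}\ge1/C$, and Eq. 18 follows from Eq. 16 because $dp\le\rho$.

**4) Iteration.** For $j\ge0$ put

$$z_j=\tfrac34-2^{-j-2},\qquad A_j=\{v>z_j\},\qquad Y_j=\rho(A_j).$$

The function $v$ attains the value one on $F$. By Eq. 14, every $A_j$ contains a ball in $F$ of radius $ac/8$. Thus

$$Y_j\ge a^d/C\quad\text{for all }j. \tag{20}$$

Eq. 17 with $z=z_0$ gives $Y_1\le C/L$. Suppose that $L$ is so large that $Y_1\le1$.

For $j\ge1$ take $f=(v-z_{j+1})_+$. Then $f\ge2^{-j-4}$ on $A_{j+2}$, and $\mathcal E(f)\le2Y_j$ by Eq. 15. By Eq. 14, we may use Eq. 18 with $A^+=A_j$ and $\delta=c2^{-j-4}$.

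Let $0<\varepsilon\le1$. On $\{\mu<\varepsilon\}$ use Eq. 16. On $\{\mu\ge\varepsilon\}$, where $\rho\le\varepsilon^{-M}dp$, use Eq. 18. Together they give

$$4^{-j}Y_{j+2}\le C\int f^2d\rho\le CY_j\big(\varepsilon+\sqrt a+4^j\varepsilon^{-M}Y_j^{2/d}\big).$$

Take $\varepsilon=Y_j^\chi$ with $\chi=1/(Md)$. Then $\varepsilon^{-M}Y_j^{2/d}\le\varepsilon$, and $\sqrt a\le C\varepsilon$ by Eq. 20. Hence

$$Y_{j+2}\le C_3\,16^j\,Y_j^{1+\chi},$$

with $C_3$ depending only on $n,m,c$.

If $16C_3Y_1^\chi\le256^{-1/\chi}$, induction gives $Y_{2l+1}\le256^{-l/\chi}Y_1$ for all $l$. This tends to zero, contrary to Eq. 20. So $Y_1$ is bounded below by a positive constant. Since $Y_1\le C/L$, we conclude that $L\le C$. ∎
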